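# Efficiency Limits of Sparse Control Variates in Scenarios with Many Critical Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse control variates (SCV) estimate the crash rate $\mu$ of a connected and automated vehicle (CAV) by mixing $J$ importance functions at each of $l$ critical moments and regressing on their $J^l$ products. The known variance bound grows exponentially with $l$. We ask how small the variance can be when $J$ is fixed and $l$ is large. For independent critical variables of small individual influence, we show that a long horizon helps. Exponential tilts chosen without knowledge of the CAV remove the variance outside a layer of width about $\delta=l^{-(J-1)/(2J)}$ around the crash boundary. For a linear safety margin with a threshold of $b$ standard deviations, we prove that the least relative variance over all history-independent importance functions has exact order $\min\{b^2\delta,b\}$. The benefit of SCV therefore ends when $\log(1/\mu)$ reaches $l^{1-1/J}$, and we obtain the limiting acceleration ratio across this transition as an explicit integral. Finally, when the threshold is unknown, three history-dependent importance functions attain average variance of order $l^{-1/2}$, and no fixed number does better.

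**Index Terms.** Safety evaluation, sparse control variates, importance sampling, rare events, lower bounds.

## I. Introduction

Crashes of connected and automated vehicles (CAVs) are too rare to be counted efficiently in naturalistic traffic. Accelerated tests therefore change the behavior of background vehicles at critical moments and reweight the outcomes [2]. The changes are derived from surrogate models, any one of which may describe the CAV poorly. Yang *et al.* [1] proposed to mix $J$ surrogate importance functions at each of the $l$ critical moments, and to use the $J^l$ products of these functions as sparse control variates (SCV).

The existing theory suggests that critical moments should be few. With uniform mixture weights, the variance bound in [1, Theorem 2] is at least $3J^{2l}\mu^2$, where $\mu$ is the crash rate. The zero-variance result [1, Theorem 3] requires a single critical moment and a perfect importance function. Both follow Owen and Zhou [3] in comparing SCV with one product of importance functions. This leaves a basic question open: *what can the whole span of the products achieve, and could a better choice of the $J$ importance functions achieve more?*

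Several studies address neighboring problems. He and Owen [4] and Yang *et al.* [5] optimized mixture weights. Henderson and Pasupathy [6] optimized the sampling law jointly with the coefficients of given controls. For a sum exceeding $b$ standard deviations, the relative variance of exponential tilting grows like $b$, as the asymptotics of Bahadur and Ranga Rao [7] show. Blanchet and Glynn [8] made it bounded by state-dependent sampling. Li *et al.* [9] obtained bounded or vanishing relative error, up to truncation, in fixed dimension by using the curvature of the event boundary. Iyanda and Arief [10] showed that a single Gaussian proxy loses its value as the event becomes rarer. To our knowledge, the best variance attainable with $J$ importance functions per step has not been determined.

We determine it for bounded independent critical variables, which may be discrete. The idea is that $J$ nearby exponential tilts reproduce $e^{iux/\sqrt l}$ with error of order $(u/\sqrt l)^J$. Squared errors add over the $l$ steps, so the span should resolve frequencies up to $1/\delta$, where

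$$\delta\triangleq l^{-(J-1)/(2J)}.$$

Theorem 1 proves such a resolution bound for nonlinear CAVs. Theorem 2 gives the limiting acceleration ratio for linear ones. Theorem 3, the main result, gives a matching lower bound for all history-independent importance functions, even those tailored to the CAV. Theorem 4 determines the gain from history dependence when the crash threshold is unknown.

Some ingredients have earlier sources. That multilinear polynomials in many small increments exhaust the limiting Gaussian space is classical [11], [12]. Our contribution is the sharp rate, its dependence on rarity, and its optimality. Hoyt and Owen [13] showed that half-space indicators can have mean dimension of order $\sqrt l$, which concerns interaction order rather than the number of functions per coordinate. The exponent $1/2$ in Theorem 4 is familiar from discrete hedging of digital options [14]. There the coefficients may depend freely on the past, whereas SCV coefficients are constants.

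Section II recalls SCV, and Section III states the problem. Section IV constructs the importance functions that Section V analyzes. Section VI treats a car-following example, and Section VII concludes.

## II. Preliminaries

### A. Scenarios and Sparse Control Variates

Fix $J\geqslant2$. We study one stratum of [1], so every scenario has $l$ critical variables $X=(X_1,\dots,X_l)$. Under the naturalistic law $\mathbb P$ they are independent with common law $p$. We assume that $p$ has mean 0 and variance 1, is supported in $[-K,K]$, and has more than $J$ support points. The crash event $A$ is determined by $X$, and $\mu=\mathbb P(A)$.

A *design* consists of positive weights $\alpha_1,\dots,\alpha_J$ summing to one and importance functions $r_{t,j}(x_t\mid x_1,\dots,x_{t-1})$, written as probability densities with respect to $p$. It is *history-independent* if each $r_{t,j}$ depends only on $x_t$. Tests are drawn from $d\mathbb Q=R\,d\mathbb P$, where

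$$r_t=\sum_j\alpha_jr_{t,j},\qquad R=\prod_t r_t,$$

and we require $r_t>0$.

Let $\mathcal G$ be the linear span of the products $\prod_t r_{t,j_t}$. For $g\in\mathcal G$, the mean $\mathbb Eg$ is the sum of its coefficients. The SCV estimator averages the unbiased quantity $(\mathbb I_A-g)/R+\mathbb Eg$ over the tests. Since $R\in\mathcal G$, centering this quantity amounts to changing $g$. The per-test variances with optimal control parameters and without SCV are therefore

$$\sigma^2=\min_{g\in\mathcal G}\mathbb E\frac{(\mathbb I_A-g)^2}{R},\qquad \sigma_0^2=\mathbb E\frac{\mathbb I_A}{R}-\mu^2. \tag{1}$$

As in Theorems 2 and 3 of [1], our results concern $\sigma^2$. They do not include the cost of fitting the parameters.

### B. Two Standard Tools

Throughout, $c$ and $C$ are positive constants depending only on $p$, $J$ and the constant $M\geqslant1$ introduced below. The same convention applies to $O(\cdot)$ and $\asymp$.

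First, in $L^2$ of a product measure, let $P_t$ be an orthogonal projection acting on coordinate $t$, and let $\Pi=\prod_tP_t$. These projections commute, so, as in [15],

$$\|(1-\Pi)f\|^2\leqslant\sum_t\|(1-P_t)f\|^2. \tag{2}$$

Second, let $Y$ be a sum of independent variables, each within $Cl^{-1/2}$ of its mean, with $\operatorname{Var}Y\asymp1$. Let $\varphi_Y$ be the normal density with the mean and variance of $Y$. The Berry–Esseen theorem [16, Ch. XVI] gives, for $\Phi$ of total variation $\mathrm{TV}(\Phi)$,

$$\Big|\mathbb E\Phi(Y)-\int\Phi\varphi_Y\Big|\leqslant Cl^{-1/2}\,\mathrm{TV}(\Phi). \tag{3}$$

## III. Problem Formulation

### A. CAV Models

In the general model, a crash occurs when one of $m$ safety margins is violated, and no single action has a large effect.

**Assumption 1.** $A=\{F\geqslant0\}$ with $F=\max_{i\leqslant m}F_i$. Each $F_i$ is $J$ times continuously differentiable on $[-K,K]^l$, and $|\partial_t^kF_i|\leqslant Ml^{-k/2}$ for all $t$ and $1\leqslant k\leqslant J$.

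The sharp results concern the following special case.

**Assumption 2.** $A=\{Y\geqslant0\}$, where

$$Y=\sum_tv_tX_t-b,\qquad \sum_tv_t^2=1,\qquad |v_t|\leqslant M/\sqrt l,\qquad 1\leqslant b\leqslant c_0\sqrt l.$$

Here $c_0$ is a sufficiently small constant, which also forces $l\geqslant c_0^{-2}$ to be large. The set $T_0=\{t:|v_t|\geqslant(2l)^{-1/2}\}$ carries at least half of $\sum v_t^2$, so $|T_0|\geqslant l/(2M^2)$.

### B. The Efficiency Limit

The number of tests needed for a given relative standard error is proportional to $\sigma^2/\mu^2$. We therefore seek

$$V_J\triangleq\inf\ \sigma^2/\mu^2,$$

where the infimum is over all history-independent designs, which may depend on the CAV.

A history-dependent design tailored to the CAV can approach the zero-variance law $\mathbb P(\cdot\mid A)$. For such designs we instead require one design to serve a whole interval of thresholds $b$.

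## IV. Construction of Importance Functions

### A. Tilted and Matched Designs

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta X_1}$. A design is *tilted* if

$$r_{t,j}(x)=e^{\theta_{t,j}x-\Lambda(\theta_{t,j})},$$

with $\theta_{t,1},\dots,\theta_{t,J}$ distinct for each $t$. The weights $\alpha_j$ are arbitrary.

Under Assumption 2, let $\gamma$ solve $\sum_tv_t\Lambda'(\gamma v_t)=b$. Put $\theta_t=\gamma v_t$ and $I=\gamma b-\sum_t\Lambda(\theta_t)$. Since $\Lambda''\asymp1$ on bounded intervals and $c_0$ is small, the solution exists and satisfies

$$|\theta_t|\leqslant1,\qquad \gamma\asymp b,\qquad I\asymp b^2.$$

Moreover, $\gamma/b\to1$ if $b=o(\sqrt l)$.

Let $\rho_t=e^{\theta_tx_t-\Lambda(\theta_t)}$ and $d\tilde{\mathbb P}=\prod_t\rho_t\,d\mathbb P=e^{\gamma Y+I}d\mathbb P$. Then $\tilde{\mathbb E}Y=0$. With $H(y)=e^{-y}\mathbb I_{y\geqslant0}$, Eq. (3) and the smallness of $c_0$ give

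$$\mu=e^{-I}\tilde{\mathbb E}H(\gamma Y)\asymp e^{-I}/b. \tag{4}$$

For any history-independent design, put $\tilde r_t=r_t/\rho_t$ and $\tilde R=\prod_t\tilde r_t$. Then $\tilde{\mathbb E}\tilde r_t=1$, and for $f\geqslant0$,

$$\mathbb E[f/R]=e^{-2I}\,\tilde{\mathbb E}\big[e^{-2\gamma Y}f/\tilde R\big]. \tag{5}$$

A tilted design is *matched* if $\varepsilon_{t,j}\triangleq\theta_{t,j}-\theta_t$ satisfies $|\varepsilon_{t,j}|\leqslant M/\sqrt l$. In that case $\tilde r_t=1+O(l^{-1/2})$, so $\tilde{\mathbb E}[1/\tilde r_t]=1+O(1/l)$ and $\Gamma\triangleq\tilde{\mathbb E}[1/\tilde R]\asymp1$. Under the product law $d\pi=d\tilde{\mathbb P}/(\Gamma\tilde R)$, the variable $Y$ has bounded mean and variance of order one. By (1), (3) and (5),

$$\sigma^2=\Gamma e^{-2I}\|(1-\Pi)H(\gamma Y)\|_\pi^2,\qquad 
\mathbb E\frac{\mathbb I_A}{R}=\Gamma e^{-2I}\|H(\gamma Y)\|_\pi^2\leqslant\frac{Ce^{-2I}}b, \tag{6}$$

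where $P_t$ projects onto $\operatorname{span}_j\{e^{\varepsilon_{t,j}x_t}\}$ in $L^2(\pi_t)$.

### B. A History-Dependent Design

Split the critical moments into consecutive blocks $\mathcal B_1,\dots,\mathcal B_L$, numbered backward from the last moment. Take $|\mathcal B_k|=2\cdot5^k$, except that the earliest block $\mathcal B_L$ may be shorter. Let $S_k$ be the sum of the variables preceding $\mathcal B_k$. Thus $S_L=0$, and we put $S_0=\sum_tX_t$.

For $k<L$, set $Z_t=\cos(2^{-k}S_k)$ on the first half of $\mathcal B_k$ and $Z_t=\sin(2^{-k}S_k)$ on the second half. Set $Z_t=0$ on $\mathcal B_L$. Take equal weights and

$$r_{t,1}=1+\frac{x_t}{4K},\qquad r_{t,2}=1+\frac{x_tZ_t}{4K},\qquad r_{t,3}=1-\frac{x_t(1+Z_t)}{4K}. \tag{7}$$

These are positive conditional densities, and $R=1$. The space $\mathcal G$ is spanned by the products $\prod_tf_t$ with $f_t\in\{1,X_t,X_tZ_t\}$.

## V. Theoretical Analysis

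### A. Efficiency Analysis

We first show that tilted designs leave little variance away from the crash boundary.

**Theorem 1.** Under Assumption 1, consider a tilted design with $\bar\theta\triangleq\max|\theta_{t,j}|\leqslant Ml^{-1/(2J)}$. Let $B=\{|F|\leqslant(1+\log m+2KM)\delta\}$. Then

$$\sigma^2\leqslant C\,\mathbb E\frac{\mathbb I_B}{R}+C\,l\bar\theta^{2J}\,\mathbb E\frac{\mathbb I_A}{R}. \tag{8}$$

*Proof.* Let $\eta=l^{-1/(2J)}=1/(\delta\sqrt l)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Using the soft maximum, as in [17], define

$$f=\chi\Big(\log\sum_ie^{F_i/\delta}\Big).$$

The argument of $\chi$ lies between $F/\delta$ and $F/\delta+\log m$, so $f=\mathbb I_A$ unless $-\delta\log m\leqslant F\leqslant\delta$. Changing one coordinate changes $F$ by at most $2KM\delta$. Hence $f$ is constant and equal to $\mathbb I_A(x)$ on every coordinate segment through a point $x\notin B$.

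For $1\leqslant k\leqslant J$ we have $|\partial_t^k(F_i/\delta)|\leqslant M\eta^k$, and thus $|\partial_t^ke^{F_i/\delta}|\leqslant C\eta^ke^{F_i/\delta}$. Summing over $i$ and applying the chain rule gives $|\partial_t^kf|\leqslant C\eta^k$, uniformly in $m$. With $D_t=\prod_j(\partial_t-\theta_{t,j})$, it follows that at every $x$,

$$\sup_{x_t}|D_tf|\leqslant C\eta^J\mathbb I_B(x)+\bar\theta^J\mathbb I_A(x).$$

The kernel of $D_t$ is $\operatorname{span}_j\{r_{t,j}\}$. Fix the other coordinates, and take the element of this kernel whose derivatives of orders $0,\dots,J-1$ agree with those of $f$ at $x_t=0$. By variation of constants, it is within $C\sup_{x_t}|D_tf|$ of $f$ on $[-K,K]$.

Now apply (2) with the product measure $d\mathbb P/R$. Since $l\eta^{2J}=1$, the squared distance from $f$ to $\mathcal G$ is bounded by the right side of (8). The bound $|f-\mathbb I_A|\leqslant\mathbb I_B$ completes the proof. ∎

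**Remark 1.** Take $\theta_{t,j}=a_j/\sqrt l$ with distinct $a_j\in[-M,M]$ and $\sum_j\alpha_ja_j=0$. Jensen's inequality gives $r_t\geqslant e^{-C/l}$, so $R\geqslant c$. If $\mathbb P(|F|\leqslant\epsilon)\leqslant M\epsilon$ for all $\epsilon\geqslant\delta$, then

$$\sigma^2\leqslant C(1+\log m)\,l^{-(J-1)/(2J)}.$$

Thus two importance functions that know nothing about the CAV already give variance $O(l^{-1/4})$ for fixed $m$. With equal weights, the bound of [1] is at least $3\cdot4^l\mu^2$.

### B. Acceleration Analysis

We next let crashes become rare and compute the fraction of variance that remains. Define

$$\kappa=\frac1{(J!)^2}\min_{\deg Q<J}\mathbb E\big(X_1^J-Q(X_1)\big)^2>0,\qquad \tau_l=\kappa\,b^{2J}\sum_tv_t^{2J},$$

where $Q$ ranges over polynomials. Under Assumption 2, $\tau_l\asymp(b\delta)^{2J}$.

**Theorem 2.** Under Assumption 2, let $l\to\infty$, $b\to\infty$, $b=o(\sqrt l)$ and $\tau_l\to\tau\in[0,\infty]$. For any matched designs,

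$$\frac{\sigma^2}{\sigma_0^2}\longrightarrow\Psi_J(\tau)\triangleq\frac1\pi\int_{\mathbb R}\frac{1-e^{-\tau u^{2J}}}{1+u^2}\,du, \tag{9}$$

where $\Psi_J(\infty)=1$.

*Proof.* We work with the law $\pi$ in (6). Put $\eta=\gamma/\sqrt l\to0$. The densities $d\pi_t/dp$ tend uniformly to 1, so $\operatorname{Var}_\pi Y\to1$. Passing to a subsequence, assume $\mathbb E_\pi Y\to y_0$. Let $\varphi$ be the standard normal density. By (3), whenever $|G|^2$ is integrable and of bounded variation,

$$\gamma\|G(\gamma Y)\|_\pi^2\to\varphi(y_0)\int|G|^2. \tag{10}$$

Let $e_{t,u}(x)=e^{iu\theta_tx}$, with $u$ in a fixed compact set. Interpolate $z\mapsto e^{zx}$ at $\varepsilon_{t,1},\dots,\varepsilon_{t,J}$. Newton's formula writes $e_{t,u}$ as an element of the range of $P_t$ plus

$$\prod_j(iu\theta_t-\varepsilon_{t,j})\Big(\frac{x^J}{J!}+O(\eta)\Big)=\frac{(iu\theta_tx)^J}{J!}+o(\eta^J).$$

Here we used $|\varepsilon_{t,j}|=o(\eta)$. The lower divided differences form a basis $x^k/k!+o(1)$, $k<J$, of that range. Hence $\|(1-P_t)x^J\|^2\to(J!)^2\kappa$, and uniformly in $t,u,u'$,

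$$\langle P_te_{t,u},e_{t,u'}\rangle=\langle e_{t,u},e_{t,u'}\rangle-\kappa\theta_t^{2J}(uu')^J+o(\eta^{2J}).$$

The first term on the right is $1+o(1)$.

Let $T$ be a set of coordinates with $|T|\eta^{2J}=O(1)$ and $\kappa\sum_{t\in T}\theta_t^{2J}\to\tau'$. Write $\Pi_T=\prod_{t\in T}P_t$. Multiplying over the coordinates gives

$$\langle\Pi_Te^{iu\gamma Y},e^{iu'\gamma Y}\rangle=\mathbb E_\pi e^{i(u-u')\gamma Y}\,\big(e^{-\tau'(uu')^J}+o(1)\big). \tag{11}$$

Take $G(y)=(2\pi)^{-1}\int\hat G(u)e^{iuy}du$ with $\hat G$ smooth and compactly supported. Integrate (11) against $\hat G(u)\overline{\hat G(u')}$ and substitute $z=\gamma(u-u')$. On the range of integration $z=o(\sqrt l)$, so $|\mathbb E_\pi e^{izY}|\leqslant e^{-z^2/4}$ for large $l$. Also $\mathbb E_\pi e^{izY}\to e^{izy_0-z^2/2}$ for fixed $z$. Dominated convergence yields

$$\gamma\|\Pi_TG(\gamma Y)\|_\pi^2\to\frac{\varphi(y_0)}{2\pi}\int|\hat G(u)|^2e^{-\tau'u^{2J}}du.$$

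Such functions $G$ are dense in $L^2(\mathbb R)$. Applying (10) to $H-G$ therefore extends this limit to $H$. Since $|\hat H|^2=1/(1+u^2)$ and $\int H^2=1/2$,

$$\|\Pi_TH(\gamma Y)\|_\pi^2\big/\|H(\gamma Y)\|_\pi^2\to1-\Psi_J(\tau').$$

If $\tau<\infty$, take all coordinates for $T$. If $\tau=\infty$, every finite $\tau'>0$ is attained by some $T\subset T_0$, because the terms $\theta_t^{2J}$, $t\in T_0$, have order $\eta^{2J}\to0$ and their sum diverges. In that case use $\|\Pi f\|\leqslant\|\Pi_Tf\|$ and let $\tau'\to\infty$.

Finally, (4) and (10) show that $\mu^2$ is negligible relative to $\mathbb E[\mathbb I_A/R]$. Eq. (6) now gives (9). ∎

**Remark 2.** The limit does not depend on the mixture weights or on the offsets $\varepsilon_{t,j}$. The acceleration ratio $\sigma_0^2/\sigma^2$ tends to infinity if $b\delta\to0$, and to one if $b\delta\to\infty$.

### C. Optimality Analysis

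We now show that no history-independent design improves on the order attained by matched designs. No smoothness is required of the competing importance functions.

**Theorem 3.** Under Assumption 2,

$$V_J\asymp\min\big\{b^2\,l^{-(J-1)/(2J)},\ b\big\}, \tag{12}$$

and every matched design attains this order.

*Proof.* Put $d=\min\{\delta,1/b\}$. By (4), we must show that the least $\sigma^2$ has order $e^{-2I}d$.

*Upper bound.* Take a matched design. If $b\delta>1$, use (6). Otherwise $\bar\theta\leqslant Cb/\sqrt l\leqslant Cl^{-1/(2J)}$, so Theorem 1 applies with $F=Y$ and a larger $M$. By (3) and (5), the first term of (8) is at most $Ce^{-2I}\delta$. By (6), the second is at most $C(b\delta)^{2J}e^{-2I}/b\leqslant Ce^{-2I}\delta$.

For the lower bound, fix any history-independent design. We first replace its weight $1/\tilde R$ by a nondegenerate product law centered on the crash boundary. We then construct a function orthogonal to $\mathcal G$ that correlates with $\mathbb I_A$.

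*Step 1: reduction to a centered law.* Let $\xi_t=1/\max\{\tilde r_t,1/4\}$ and $\xi=\prod_t\xi_t\leqslant1/\tilde R$. Since $\xi_t^{-1/2}\leqslant(1+\tilde r_t)/2$, we have $\tilde{\mathbb E}\xi_t^{-1/2}\leqslant1$, and so $\tilde{\mathbb E}\xi^{-1/2}\leqslant1$. Hölder's inequality gives, for $f\geqslant0$,

$$\tilde{\mathbb E}[f\xi]\geqslant(\tilde{\mathbb E}f^{1/3})^3,\qquad \tilde{\mathbb E}[f\xi_t]\geqslant(\tilde{\mathbb E}f^{1/3})^3. \tag{13}$$

Let $N(\lambda)=\tilde{\mathbb E}[e^{\lambda Y}\xi]$. The convex function $\log\tilde{\mathbb E}e^{\lambda Y/3}$ vanishes at 0 together with its derivative. Its second derivative is at least $c$ for $|\lambda|\leqslant\sqrt l$. Thus (13) gives

$$\log N(\lambda)\geqslant c\min\{\lambda^2,|\lambda|\sqrt l\}.$$

Since $N(0)\leqslant4^l$, the function $N$ has a minimizer $\lambda$ with $|\lambda|\leqslant C\sqrt l$. At this minimizer, $N(\lambda)\geqslant e^{c\lambda^2}$.

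Define the product law $d\nu=e^{\lambda Y}\xi\,d\tilde{\mathbb P}/N(\lambda)$. Minimality gives $\mathbb E_\nu Y=0$. On $\{|Y|\leqslant2d\}$ we have $e^{-2\gamma Y}\geqslant c$ and $N(\lambda)e^{-\lambda Y}\geqslant e^{c\lambda^2-2|\lambda|}\geqslant c$. Therefore (5) gives

$$\sigma^2\geqslant ce^{-2I}\inf_{g\in\mathcal G}\mathbb E_\nu\big[(\mathbb I_A-g)^2\,\mathbb I_{|Y|\leqslant2d}\big]. \tag{14}$$

The tilts $\theta_t$ and $\lambda v_t$ are bounded, and $\xi_t\leqslant4$. Hence (13) implies $\nu_t(E)\geqslant c\,p(E)^3$ for every measurable $E$. A polynomial $Q$ of degree at most $J$ with unit coefficient norm satisfies $p(|Q|\geqslant c)\geqslant c$, because it is bounded and $\mathbb EQ^2\geqslant c$. It follows that the Gram matrix of $1,x,\dots,x^J$ in $L^2(\nu_t)$ has least eigenvalue at least $c$. In particular $\operatorname{Var}_\nu X_t\geqslant c$, so (3) applies under $\nu$ to $Y$, even with two summands removed.

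*Step 2: an orthogonal function.* Put $\eta=1/(d\sqrt l)=\max\{l^{-1/(2J)},b/\sqrt l\}$. Both $\eta$ and $d$ are as small as we wish when $c_0$ is small. For $t\in T_0$ let $\eta_t=v_t/d$, so $|\eta_t|\asymp\eta$.

The functions $r_{t,j}$ belong to $L^2(\nu_t)$, since $r_{t,j}\xi_t$ is bounded. There are only $J$ of them, so some nonzero polynomial $w_t$ of degree at most $J$ is orthogonal to them all. Normalize it so that

$$a_{t,k}\triangleq\mathbb E_\nu\big[w_t(X_t)(\eta_tX_t)^k\big]\quad\text{satisfies}\quad\max_{0\leqslant k\leqslant J}|a_{t,k}|=1.$$

The Gram bound makes this possible and gives $\|w_t\|_\infty\leqslant C\eta^{-J}\leqslant C\sqrt l$ on $[-K,K]$. For smooth $G$, Taylor's formula gives

$$\mathbb E_\nu\big[w_t(X_t)G(y+\eta_tX_t)\big]=\sum_{k=0}^J\frac{a_{t,k}}{k!}G^{(k)}(y)+O\big(\eta\|G^{(J+1)}\|_\infty\big). \tag{15}$$

Consider the functionals $\ell_k(G)=\frac{(-1)^k}{k!}\int_0^\infty G^{(k)}$, $0\leqslant k\leqslant J$, on $C_c^\infty(-1,1)$. They are nonzero multiples of $\int_0^\infty G$, $G(0),\dots,G^{(J-1)}(0)$, and so are linearly independent. Fix $h_0,\dots,h_J$ in this space with $\ell_k(h_i)=\mathbb I_{i=k}$. Define

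$$G_t=\sum_ka_{t,k}h_k,\qquad Y_t=Y-v_tX_t,\qquad \psi=\frac1{|T_0|}\sum_{t\in T_0}w_t(X_t)\,G_t(Y_t/d).$$

Integrating the $t$th summand over $X_t$ shows that $\psi$ is orthogonal to $\mathcal G$ in $L^2(\nu)$. For small $\eta$, the function $\psi$ vanishes outside $\{|Y|\leqslant2d\}$.

*Step 3: the norm of $\psi$.* Expand the square of the sum. By (3), each diagonal term has expectation at most $Cl\,\nu(|Y_t|\leqslant d)\leqslant Cld$.

For $s\neq t$, condition on $y=(Y-v_sX_s-v_tX_t)/d$. The conditional expectation of the cross term factors as

$$\mathbb E_\nu\big[w_t(X_t)G_s(y+\eta_tX_t)\big]\cdot\mathbb E_\nu\big[w_s(X_s)G_t(y+\eta_sX_s)\big].$$

This is $O(1)$ by (15), and it vanishes unless $|y|\leqslant2$, an event of probability $O(d)$. Since $|T_0|\asymp l$, we obtain

$$\mathbb E_\nu\psi^2\leqslant Cd. \tag{16}$$

*Step 4: correlation with the crash event.* Let $\chi_\epsilon(y)=\chi(y/\epsilon)$, with $\chi$ as in Theorem 1. The difference $\mathbb I_A-\chi_\epsilon(Y/d)$ is bounded by one and supported on $\{0\leqslant Y\leqslant\epsilon d\}$. This event has probability at most $Cd(\epsilon+\eta)$. By (16),

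$$\big|\mathbb E_\nu[\psi\mathbb I_A]-\mathbb E_\nu[\psi\chi_\epsilon(Y/d)]\big|\leqslant Cd\sqrt{\epsilon+\eta}.$$

Put $\Phi_t=G_t\sum_ka_{t,k}\chi_\epsilon^{(k)}/k!$. Applying (15) to $\chi_\epsilon$ and then (3) to $Y_t$ gives

$$\mathbb E_\nu\big[w_t(X_t)G_t(Y_t/d)\chi_\epsilon(Y/d)\big]=d\,\varphi_{Y_t}(0)\int\Phi_t+O_\epsilon\big(d(\eta+d)\big).$$

Here $\varphi_{Y_t}(0)\geqslant c$, since $Y_t$ has mean $O(l^{-1/2})$. Integration by parts gives

$$\int\Phi_t=\sum_ka_{t,k}\ell_k(G_t)+O(\epsilon)=\sum_ka_{t,k}^2+O(\epsilon)\geqslant1-C\epsilon.$$

Choose $\epsilon$ small, and then $c_0$ small. We obtain $\mathbb E_\nu[\psi\mathbb I_A]\geqslant cd$.

By orthogonality, $\mathbb E_\nu[\psi(\mathbb I_A-g)]\geqslant cd$ for every $g\in\mathcal G$. The Cauchy–Schwarz inequality and (16) show that the infimum in (14) is at least $cd$. ∎

**Remark 3.** Since $\log(1/\mu)\asymp b^2$, there are two thresholds for history-independent designs. The relative variance can tend to zero exactly when $\log(1/\mu)=o(l^{(J-1)/(2J)})$. It can be $o(b)$, and so beat the order of plain exponential tilting, exactly when $\log(1/\mu)=o(l^{1-1/J})$. When $\mu$ is exponentially small in $l$, within Assumption 2, no fixed number of surrogate models improves that order.

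### D. Analysis of History Dependence

Finally, let $v_t=l^{-1/2}$, and write $\sigma^2(b)$ for the variance (1) of the event $\{S_0\geqslant b\sqrt l\}$. The design is chosen before $b$ is known, while the control parameters may depend on $b$.

**Theorem 4.** Fix $J\geqslant3$ and $1\leqslant b_1<b_2$. For all large $l$,

$$\inf_{\text{all designs}}\int_{b_1}^{b_2}\sigma^2(b)\,db\asymp l^{-1/2},$$

where the constants may also depend on $b_1,b_2$. The design (7) attains this order. The lower bound holds for $J=2$ as well.

*Proof. Upper bound.* Repeating an importance function reduces the case $J>3$ to $J=3$. Use (7), and let $\Pi$ be the projection onto the complexification of $\mathcal G$ in $L^2(\mathbb P)$.

The function $y\mapsto\mathbb I_{S_0\geqslant y}-\mathbb I_{0\geqslant y}$ has Fourier transform $(e^{iuS_0}-1)/(iu)$. Constants belong to $\mathcal G$, so Plancherel's theorem for $L^2(\mathbb P)$-valued functions gives

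$$\int_{\mathbb R}\sigma^2(b)\,db=\frac1{2\pi\sqrt l}\int_{\mathbb R}\|(1-\Pi)e^{iuS_0}\|^2\,\frac{du}{u^2}.$$

The norm is at most one and is even in $u$. It therefore suffices to prove, for small $u>0$ and uniformly in $l$, that

$$\|(1-\Pi)e^{iuS_0}\|\leqslant Cu^{3/4}. \tag{17}$$

Expand $u=\sum_{k\geqslant1}\epsilon_k2^{-k}$ in binary. Put $u_k=\sum_{i\geqslant k}\epsilon_i2^{-i}\leqslant\min\{u,2^{1-k}\}$, and let $W_k=S_{k-1}-S_k$ be the sum over $\mathcal B_k$. The identity $u_kS_{k-1}=u_kW_k+\epsilon_k2^{-k}S_k+u_{k+1}S_k$ gives

$$e^{iuS_0}=\prod_{k=1}^LU_k,\qquad U_k=e^{iu_kW_k}\,e^{i\epsilon_k2^{-k}S_k}.$$

Let $a+a'x$ be the projection of $e^{iu_kx}$ onto the affine functions in $L^2(p)$. By Taylor's formula, its squared norm is at least $1-Cu_k^4$. Then $Q_k=\prod_{t\in\mathcal B_k}(a+a'X_t)$ is the projection of $e^{iu_kW_k}$ onto the multilinear polynomials. It has norm at most one and squared error at most $C5^ku_k^4$. If $\epsilon_k=0$ or $k=L$, put $\tilde U_k=Q_k$.

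Otherwise, delete from $Q_k$ every monomial that misses one of the two halves of $\mathcal B_k$. The monomials are orthonormal. Also $|a|^2\leqslant e^{-u_k^2/2}$ for small $u$, and $u_k\geqslant2^{-k}$. The deleted part therefore has squared norm at most

$$2|a|^{2\cdot5^k}\leqslant2e^{-(5/4)^k/2}\leqslant C(5/16)^k\leqslant C5^ku_k^4.$$

Let $\tilde U_k$ be the remaining polynomial multiplied by $e^{i2^{-k}S_k}$. Multiplying a remaining monomial by $\cos(2^{-k}S_k)$ amounts to replacing one first-half factor $X_t$ by $X_tZ_t$. The sine is obtained in the same way from the second half. Thus $\prod_k\tilde U_k$ lies in the complexification of $\mathcal G$.

Conditionally on the variables preceding $\mathcal B_k$, the norm of $\tilde U_k$ is at most one, and that of $U_k-\tilde U_k$ is at most $C5^{k/2}u_k^2$. Write

$$\prod_kU_k-\prod_k\tilde U_k=\sum_k\Big(\prod_{i<k}\tilde U_i\Big)(U_k-\tilde U_k)\prod_{i>k}U_i.$$

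Integrate each squared term over $\mathcal B_1,\mathcal B_2,\dots$ in that order, and use $|U_i|=1$. The norm of the sum is at most

$$C\sum_k5^{k/2}u_k^2\leqslant Cu^{3/4}\sum_k\big(\sqrt5\,2^{-5/4}\big)^k.$$

The series converges because $25<32$. This proves (17).

*Lower bound.* Choose disjoint closed intervals $E_0<\dots<E_J$ of positive $p$-measure. Let $O_i$ be the open gap immediately to the left of $E_i$, with $O_0$ of length one. Map each function in $L^1(p)$ to its vector of averages over $E_0,\dots,E_J$.

A space $\mathcal U$ of dimension at most $J$ maps into a hyperplane of $\mathbb R^{J+1}$. For $y\in O_i$, the function $\mathbb I_{x\geqslant y}$ maps to the vector of $i$ zeros followed by ones. These $J+1$ vectors form a fixed basis, so one of them is at distance at least $c$ from the hyperplane. Hence

$$\int_{\bigcup_iO_i}\operatorname{dist}_{L^1(p)}(\mathbb I_{x\geqslant y},\mathcal U)^2\,dy\geqslant c. \tag{18}$$

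Now take any design and condition on $X_1,\dots,X_{l-1}$. As a function of $X_l$, every $g\in\mathcal G$ lies in $\mathcal U=\operatorname{span}_j\{r_{l,j}\}$. By Cauchy–Schwarz, $\int f^2r_l^{-1}dp\geqslant\|f\|_{L^1(p)}^2$.

Let $\Omega$ be the event that $l^{-1/2}\sum_{t<l}X_t$ lies in the middle third of $[b_1,b_2]$. On $\Omega$ and for large $l$, the value $y=b\sqrt l-\sum_{t<l}X_t$ covers $\bigcup_iO_i$ as $b$ ranges over $[b_1,b_2]$. Eq. (18) and Cauchy–Schwarz now give

$$\int_{b_1}^{b_2}\sigma^2(b)\,db\geqslant\frac c{\sqrt l}\,\mathbb E\frac{\mathbb I_\Omega}{\prod_{t<l}r_t}\geqslant\frac c{\sqrt l}\,\mathbb P(\Omega)^2.$$

By (3), $\mathbb P(\Omega)$ is bounded away from zero. ∎

**Remark 4.** By Theorem 3, the same integral has order at least $l^{-1/2+1/(2J)}$ for history-independent designs, even if they are chosen separately for each $b$. Three history-dependent importance functions therefore outperform any fixed number of history-independent ones.

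## VI. Car-Following Case Study

Suppose that the CAV holds its speed behind a background vehicle whose standardized decelerations are uniform on $[-\sqrt3,\sqrt3]$. Let $A$ be the event that the gap at the horizon is nonpositive. Summing the decelerations twice gives Assumption 2 with $v_t\propto l-t+1$, so

$$\sum_tv_t^{2J}\sim\frac{3^J}{2J+1}\,l^{1-J}.$$

The uniform law has $\kappa=1/5$ for $J=2$ and $\kappa=3/175$ for $J=3$. Hence $\tau_l\sim9b^4/(25l)$ and $\tau_l\sim81b^6/(1225l^2)$, respectively.

Table I lists the resulting ratios $1/\Psi_J$ at $b=5$. They are numerical evaluations of the limit (9), and no simulation was run.

**Table I.** Limiting acceleration ratios.

| | $l=200$ | $l=2000$ |
|---|---|---|
| $J=2$ | 1.8 | 2.6 |
| $J=3$ | 2.9 | 5.7 |

Starting from $J=2$ and $l=200$, the formula predicts a larger gain from one more surrogate model than from ten times as many critical moments.

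## VII. Conclusion

When many independent critical variables each have a small effect, SCV can achieve vanishing variance without any accurate surrogate model. For linear safety margins, the best relative variance with $J$ history-independent importance functions has order $\min\{b^2l^{-(J-1)/(2J)},b\}$, and exponential tilts attain it. With history dependence and an unknown threshold, three importance functions attain the optimal average rate $l^{-1/2}$.

We have not determined the optimal history-dependent rate for $J=2$, or for a CAV whose sensitivities $v_t$ are also unknown. Random numbers of critical moments and the number of tests needed to fit the control parameters also lie outside these results.
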